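\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\STS}{STS}

\begin{document}
\title{A Short Proof of Low Sample Complexity for the\\ Stochastic Proximal Point Method via Moments of a Tertile}
\author{Claude}
\date{Autonomous unpublished manuscript}
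\maketitle

\begin{abstract}
Liang's stochastic proximal point method is designed to solve strongly convex composite problems with high probability when the gradient noise has only bounded variance. We give a short, self-contained proof of its main complexity theorem. The second tertile of $n$ independent errors with bounded mean has a bounded moment of order $\lceil n/3\rceil$, and we carry this moment through a single contraction. The proof needs no exponential concentration inequality and no union bound, and it applies to the last iterate. One correction is necessary: the theorem is false with the averaging weight prescribed in the original paper, and no constant weight gives the stated inner iteration count. With a two-phase weight, and no other change to the method, we obtain all the stated bounds.
\end{abstract}

\section{Introduction}

Turning a bound in expectation into a bound with high confidence is a basic difficulty in stochastic optimization with heavy-tailed noise. This paper studies it for the composite problem
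\begin{equation}\label{eq:problem}
\phi_*:=\min_{x\in\R^d}\{\phi(x):=f(x)+h(x)\},
\end{equation}
where $f$ is smooth and strongly convex, $h$ is convex, and the stochastic gradients of $f$ have bounded variance. Given $\eps>0$ and $p\in(0,1)$, we want a point $x$ with $\Prob(\phi(x)-\phi_*\le\eps)\ge1-p$ at a cost proportional to $\log(1/p)$.

Two approaches are well established. One truncates the stochastic gradients \cite{nazin,gorbunov}. The other repeats a computation and selects an answer that lies close to most of the others \cite{NY,HS}. Davis, Drusvyatskiy, Xiao, and Zhang \cite{DDXZ} extended this selection to composite problems and placed it inside a proximal point method with decreasing stepsizes. Building on their work, Liang \cite{liang} proposed a stochastic proximal point method (SPPM) with a constant stepsize, made of a proximal subproblem solver (PSS) and a probability booster (PB). Our subject is the main theorem on SPPM, \cite[Theorem~6.2]{liang}, and the sample bound \cite[Theorem~6.3]{liang} that follows from it. Other methods, including that of \cite{DDXZ}, depend more mildly on the condition number. For SPPM, the only analysis we know is the original one, which passes through seventeen lemmas and propositions.

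\paragraph{The proof in a nutshell.}
We measure the error in a proximal subproblem by one nonnegative quantity $\Delta$. PSS makes its mean small. PB makes its $m$-th moment small, where $m=\lceil n/3\rceil$ and $n$ is the number of calls to PSS. The outer iterates have a potential satisfying $V_k\le V_{k-1}/2+4\Delta_k$ on every sample path. Minkowski's inequality then bounds the $m$-th moment of the final potential, and one use of Markov's inequality finishes the proof.

\paragraph{Contributions.}
The proof consists of three propositions and one lemma. It is simpler than the original in three places.
\begin{itemize}
\item A one-line moment bound replaces the good events, Hoeffding's inequality, and the union bound over the $K$ outer iterations. It also justifies $n=\cO(\log(1/p))$, whereas the union bound in \cite{liang} gives only $n=\cO(\log(K/p))$.
\item The mean of $\Delta$ is read directly from the model that PSS minimizes. This removes the whole of \cite[Section~4]{liang}, with its approximate subgradients and auxiliary quadratic minorant.
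\item One Lipschitz estimate replaces the Bregman divergence, the auxiliary metric, and their comparison lemmas in the analysis of PB.
\end{itemize}
We also correct the averaging weight in PSS and prove that a correction is unavoidable.

The individual tools are known. The method is Liang's, and the one-step estimate \eqref{eq:step} follows \cite[Section~3]{liang}; see also \cite{LGM}. A distance term like the one we keep appears for the same kind of model in \cite[Proposition~2.2]{LMZ}. Schedules that are first constant and then decreasing are used in \cite{KM,stich}. Lemma~\ref{lem:tertile}(a) is the selection argument of \cite{NY,HS}, and its use for composite functions comes from \cite{DDXZ}. Moment bounds like Lemma~\ref{lem:tertile}(b) appear in \cite{gribkova,LPT}. Our contribution is to organize the analysis around that moment. No result of these papers is used without proof.

\paragraph{Organization of the paper.}
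Section~\ref{sec:method} recalls SPPM and the claim to be proved. Sections~\ref{sec:PSS} and~\ref{sec:PB} treat PSS and PB, and Section~\ref{sec:result} deduces the main theorems. Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:counter} contains two counterexamples for constant weights, which play no part in the proof.

\subsection{Notation and conventions}

We write $\|\cdot\|$ for the Euclidean norm. We repeatedly use the fact that a $\nu$-strongly convex function $g$ with minimizer $u$ satisfies
\begin{equation}\label{eq:growth}
g(x)\ge g(u)+\frac\nu2\|x-u\|^2\quad\text{for all }x.
\end{equation}
Given $n\ge1$, set $m:=\lceil n/3\rceil$. For a scalar random variable $X$, let $\|X\|_m:=(\E|X|^m)^{1/m}$. The \emph{second tertile} $T(a_1,\dots,a_n)$ is the $m$-th largest of the $a_j$, counted with multiplicity. Equivalently, it is the least $t$ such that $a_j\le t$ for more than $2n/3$ indices. Every oracle call uses a fresh independent sample. An arbitrary choice in an algorithm may be any measurable function of the past.

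\section{The Method and the Main Results}\label{sec:method}

This section fixes the setting and explains how our statement relates to the one in \cite{liang}. As in that paper, $f$ and $h$ are proper closed convex functions, and we assume the following.
\begin{itemize}
\item[(A1)] An oracle returns $s(x,\xi)$ with $\E[s(x,\xi)]=\nabla f(x)\in\partial f(x)$ for $x\in\dom h$.
\item[(A2)] $\E\|s(x,\xi)-\nabla f(x)\|^2\le\sigma^2$ for $x\in\dom h$.
\item[(A3)] $\nabla f$ is $L$-Lipschitz on $\dom h$.
\item[(A4)] $f$ is $\mu$-strongly convex and $\dom h\subset\dom f$.
\item[(A5)] $\dom h$ has finite diameter $D>0$.
\end{itemize}
Let $x_*$ solve \eqref{eq:problem}, and put $\kappa:=L/\mu\ge1$ and $C:=\sigma D+LD^2/2$.

\begin{algorithm}[H]
\caption{SPPM \cite{liang}}\label{alg:SPPM}
\begin{algorithmic}
\STATE \textbf{Input:} $\bar z_0\in\dom h$, a stepsize $\lam>0$, integers $K,I,n,q\ge1$, and weights $\alpha_1,\dots,\alpha_I\in(0,1)$.
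\FOR{$k=1,\dots,K$}
\STATE \textbf{Step 1.} Run PSS (Algorithm~\ref{alg:PSS}) $n$ times independently with center $\bar z_{k-1}$.
\STATE \textbf{Step 2.} Let $(\bar z_k,\bar w_k)$ be the pair that PB (Algorithm~\ref{alg:PB}) selects from the $n$ outputs.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorem~6.2 of \cite{liang} assumes $\lam\mu\ge3$, the lower bound \eqref{eq:q} on $q$, and a constant weight
\begin{equation}\label{eq:old}
\alpha_i\equiv\alpha\ge\frac{I/2+\lam L}{1+I/2+\lam L}.
\end{equation}
It asserts that $\min_{k\le K}\phi(\bar w_k)-\phi_*\le\eps$ with probability at least $1-p$ for
\begin{equation}\label{eq:orders}
K=\cO\Big(\log\frac1\eps\Big),\qquad
I=\cO\Big(\max\Big\{\kappa\log\frac\kappa\eps,\frac{\kappa\sigma^2}{\mu\eps}\Big\}\Big),\qquad
n=\cO\Big(\log\frac1p\Big).
\end{equation}
Here, as in the proof in \cite{liang}, $\lam\mu$ is treated as a constant, and $\mu,\sigma,D$ are suppressed inside logarithms.

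This assertion is false as printed. Condition \eqref{eq:old} forces $\alpha^I\ge e^{-2}$, so PSS never forgets its first sample, and the optimality gap can stay above a constant forever (Proposition~\ref{prop:false}). Every other constant weight loses at least a factor $\log(1/\eps)$ in $I$ (Proposition~\ref{prop:log}). We therefore replace \eqref{eq:old} by
\begin{equation}\label{eq:weights}
\alpha_i:=1-\frac2{b_i},\qquad b_i:=\max\Big\{b,\,i-\frac I2\Big\},\qquad b:=4(1+\lam L).
\end{equation}
Like \eqref{eq:old}, this rule needs only $I$ and $\lam L$. Under it, Theorems~\ref{thm:main} and~\ref{thm:sample} give \eqref{eq:orders} and the sample complexity claimed in \cite{liang}, with the last iterate in place of the best one. Remark~\ref{rem:constant} records what the same proof gives for constant weights.

\section{Analysis of the Subproblem Solver}\label{sec:PSS}

This section bounds the mean error of PSS. Fix a center $\bar z\in\dom h$ and define
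\[
\psi(x):=\phi(x)+\frac{\|x-\bar z\|^2}{2\lam},\qquad
\hat z:=\argmin_x\psi(x),\qquad
\Delta(z,w):=\psi(w)-\psi(\hat z)+\frac{\|z-\hat z\|^2}{2\lam}.
\]

\begin{algorithm}[H]
\caption{PSS with center $\bar z$}\label{alg:PSS}
\begin{algorithmic}
\STATE Set $x_0=y_0=\bar z$, $S_0=0$, and $\alpha_0=0$.
\FOR{$i=0,\dots,I$}
\STATE \textbf{Step 1.} Draw $s_i=s(x_i,\xi_i)$ and set $S_{i+1}=\alpha_iS_i+(1-\alpha_i)s_i$.
\STATE \textbf{Step 2.} Set $x_{i+1}=\argmin_x\{h(x)+\inner{S_{i+1}}{x}+\|x-\bar z\|^2/(2\lam)\}$.
\STATE \textbf{Step 3.} Set $y_{i+1}=\alpha_iy_i+(1-\alpha_i)x_{i+1}$.
\ENDFOR
\STATE \textbf{Output:} $(x_{I+1},y_{I+1})$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:PSS}
Assume \eqref{eq:weights} and let $\tau:=8Ce^{-I/b}+64\lam\sigma^2/I$. Then, for every center $\bar z\in\dom h$,
\begin{equation}\label{eq:mean}
\E[\Delta(x_{I+1},y_{I+1})]\le\tau/8.
\end{equation}
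\end{proposition}

\begin{proof}
Write $\beta_i:=1-\alpha_i$, $\eta_i:=\|s_i-\nabla f(x_i)\|$, and $r_i:=\|x_{i+1}-x_i\|$. Define the models
\[
\ell_i(x):=f(x_i)+\inner{s_i}{x-x_i}+h(x)+\frac{\|x-\bar z\|^2}{2\lam},\qquad
M_1:=\ell_0,\qquad M_{i+1}:=\alpha_iM_i+\beta_i\ell_i .
\]
Each $M_i$ is $(1/\lam)$-strongly convex with minimizer $x_i$. Put $t_i:=\psi(y_i)-M_i(x_i)$. By \eqref{eq:growth},
\[
\Delta(x_i,y_i)\le t_i+M_i(\hat z)-\psi(\hat z).
\]
Unbiasedness and convexity of $f$ give $\E[\ell_i(\hat z)]\le\psi(\hat z)$ for all $i$, and hence $\E[M_i(\hat z)]\le\psi(\hat z)$. So it suffices to show $\E[t_{I+1}]\le\tau/8$.

Smoothness gives $\psi(x_{i+1})-\ell_i(x_{i+1})\le\eta_ir_i+Lr_i^2/2$. The case $i=0$ shows $\E[t_1]\le C$. For $i\ge1$, combine this bound with the convexity of $\psi$ and with \eqref{eq:growth} for $M_i$:
\begin{align}
t_{i+1}&\le\alpha_i\big[\psi(y_i)-M_i(x_{i+1})\big]+\beta_i\big[\psi(x_{i+1})-\ell_i(x_{i+1})\big]\notag\\
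&\le\alpha_it_i+\beta_i\eta_ir_i-\frac{\alpha_i-\lam L\beta_i}{2\lam}\,r_i^2.\label{eq:step}
\end{align}
Since $b_i\ge b$, we have $\alpha_i-\lam L\beta_i\ge1/2$. The last two terms thus sum to at most $\lam\beta_i^2\eta_i^2$, and $\E[t_{i+1}]\le\alpha_i\E[t_i]+4\lam\sigma^2/b_i^2$. Since $b_{i+1}\le b_i+1$, we also have $\alpha_i/b_i+1/b_i^2=(b_i-1)/b_i^2\le1/b_{i+1}$. Induction now yields
\begin{equation}\label{eq:solved}
\E[t_{i+1}]\le C\alpha_1\cdots\alpha_i+\frac{4\lam\sigma^2}{b_{i+1}}.
\end{equation}
Take $i=I$. The first $\lceil I/2\rceil$ factors in $\alpha_1\cdots\alpha_I$ equal $1-2/b$, so this product is at most $e^{-I/b}$. As $b_{I+1}\ge I/2$, the claim follows.
\end{proof}

The two phases of \eqref{eq:weights} have separate roles. The constant phase removes the initial error at a linear rate, and the second phase averages the noise at rate $1/I$.

\section{Analysis of the Probability Booster}\label{sec:PB}

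This section shows that PB turns the mean bound \eqref{eq:mean} into a bound on the $m$-th moment. PB is built from second tertile selection. For points $v^1,\dots,v^n$ of a Euclidean space, let
\[
\rho_j:=T(\|v^j-v^1\|,\dots,\|v^j-v^n\|),\qquad
\STS(\{v^j\}):=\{j:\rho_j\le T(\rho_1,\dots,\rho_n)\}.
\]
Each such set has more than $2n/3$ elements, so any three of them intersect.

\begin{algorithm}[H]
\caption{PB with center $\bar z$}\label{alg:PB}
\begin{algorithmic}
\STATE \textbf{Input:} Independent outputs $(z^1,w^1),\dots,(z^n,w^n)$ of PSS with center $\bar z$.
\STATE \textbf{Step 1.} Set $\cJ_1=\STS(\{w^j\})$ and $\cJ_2=\STS(\{z^j\})$. Let $\tilde w=w^j$ for any $j\in\cJ_1\cap\cJ_2$.
\STATE \textbf{Step 2.} Form $\bar s^1,\dots,\bar s^n$, each an average of $q$ fresh stochastic gradients at $\tilde w$. Let $\bar s=\bar s^j$ for any $j\in\STS(\{\bar s^j\})$.
\STATE \textbf{Step 3.} With $g(x):=h(x)+\inner{\bar s+(\tilde w-\bar z)/\lam}{x}$, set $\cJ_3=\STS(\{g(w^j)\})$.
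\STATE \textbf{Output:} $(z,w)=(z^j,w^j)$ for any $j\in\cJ_1\cap\cJ_2\cap\cJ_3$.
\end{algorithmic}
\end{algorithm}

This is the booster of \cite{liang}. The metric $d_h(x,y)$ used there equals $|g(x)-g(y)|$, so we have written Step~3 as a selection among real numbers.

\begin{proposition}\label{prop:PB}
Suppose that \eqref{eq:mean} holds for some $\tau>0$ and that
\begin{equation}\label{eq:q}
q\ge\frac{18(1+\lam\mu)\sigma^2}{\lam L^2\tau}.
\end{equation}
Then the output of PB satisfies $\|\Delta(z,w)\|_m\le106\kappa\tau$.
\end{proposition}

The proof uses two properties of the tertile.

\begin{lemma}\label{lem:tertile}
\begin{itemize}
\item[(a)] If $\|v^j-v\|\le r$ for more than $2n/3$ indices $j$, then $\|v^j-v\|\le3r$ for all $j\in\STS(\{v^j\})$.
\item[(b)] If $X_1,\dots,X_n\ge0$ are independent with means at most $\delta$, then $\|T(X_1,\dots,X_n)\|_m\le8\delta$.
\end{itemize}
\end{lemma}

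\begin{proof}
(a) Each index in the hypothesis has $\rho_j\le2r$, so $T(\rho_1,\dots,\rho_n)\le2r$. A selected point is therefore within $2r$ of more than $2n/3$ of the points, and one of these is within $r$ of $v$.

(b) The $m$ largest of the $X_j$ are all at least the tertile. Hence
\[
\E\big[T(X_1,\dots,X_n)^m\big]\le\E\sum_{|A|=m}\prod_{j\in A}X_j\le2^n\delta^m\le(8\delta)^m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:PB}]
Let $Q$ be the second tertile of the numbers $\Delta(z^j,w^j)$, and let $\eta:=\|\bar s-\nabla f(\tilde w)\|$. We first show that, on every sample path,
\begin{equation}\label{eq:pathwise}
\Delta(z,w)\le102\kappa Q+\eta^2/L.
\end{equation}
The set $\cJ_0:=\{j:\Delta(z^j,w^j)\le Q\}$ has more than $2n/3$ elements. For $j\in\cJ_0$ we have $\|z^j-\hat z\|^2\le2\lam Q$ and, by \eqref{eq:growth}, $\|w^j-\hat z\|\le R$, where $R:=\sqrt{2Q/(\mu+1/\lam)}$. Lemma~\ref{lem:tertile}(a) gives
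\[
\|z-\hat z\|^2\le18\lam Q,\qquad\|w-\hat z\|\le3R,\qquad\|\tilde w-\hat z\|\le3R.
\]
The term $h$ cancels in $\psi-g$, leaving a function with gradient $\nabla f(x)-\bar s+(x-\tilde w)/\lam$. On the convex set $\{x\in\dom h:\|x-\hat z\|\le3R\}$, the function $\psi-g$ is therefore Lipschitz with constant $G:=\eta+6(L+1/\lam)R$. Thus $|g(w^j)-g(\hat z)|\le Q+GR$ for $j\in\cJ_0$, and Lemma~\ref{lem:tertile}(a), applied to $\cJ_3$, gives
\[
\psi(w)-\psi(\hat z)\le|g(w)-g(\hat z)|+3GR\le3Q+6GR.
\]
Using $6\eta R\le\eta^2/L+9LR^2$, we obtain
\[
\Delta(z,w)\le12Q+6GR\le12Q+45(L+1/\lam)R^2+\eta^2/L.
\]
This proves \eqref{eq:pathwise}, because $(L+1/\lam)R^2\le2\kappa Q$.

It remains to take moments. Lemma~\ref{lem:tertile}(b) and \eqref{eq:mean} give $\|Q\|_m\le\tau$. Given $\tilde w$, the variables $\|\bar s^j-\nabla f(\tilde w)\|^2$ are independent with means at most $\sigma^2/q$. By part (a) of the lemma, $\eta^2$ is at most nine times their tertile. Part (b) and \eqref{eq:q} then give $\|\eta^2\|_m\le72\sigma^2/q\le4\kappa L\tau$. Minkowski's inequality applied to \eqref{eq:pathwise} completes the proof.
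\end{proof}

\section{High-Probability Guarantee and Sample Complexity}\label{sec:result}

This section passes the moment bound through the outer loop and deduces the two main theorems.

\begin{proposition}\label{prop:outer}
Suppose that $\lam\mu\ge3$, that \eqref{eq:mean} holds for every center, and that $q$ satisfies \eqref{eq:q}. Then
\[
\|\phi(\bar w_K)-\phi_*\|_m\le2^{-K}D^2/\lam+848\kappa\tau.
\]
\end{proposition}

\begin{proof}
Let $V_0:=\|\bar z_0-x_*\|^2/\lam$ and $V_k:=\phi(\bar w_k)-\phi_*+\|\bar z_k-x_*\|^2/\lam$ for $k\ge1$. Fix $k\ge1$, and let $\psi,\hat z,\Delta$ refer to the center $\bar z_{k-1}$. As $\psi$ is $(4/\lam)$-strongly convex, \eqref{eq:growth} gives
\[
\psi(\hat z)+\frac2\lam\|\hat z-x_*\|^2\le\psi(x_*)\le\phi_*+\frac12V_{k-1}.
\]
Since $\phi\le\psi$, it follows that
\[
V_k\le\psi(\bar w_k)-\phi_*+\frac2\lam\|\bar z_k-\hat z\|^2+\frac2\lam\|\hat z-x_*\|^2\le\frac12V_{k-1}+4\Delta(\bar z_k,\bar w_k).
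\]
Proposition~\ref{prop:PB} bounds the $m$-th moment of $\Delta(\bar z_k,\bar w_k)$ conditionally on the first $k-1$ iterations, and hence unconditionally. By Minkowski's inequality, $\|V_k\|_m\le\|V_{k-1}\|_m/2+424\kappa\tau$. Iterating from $V_0\le D^2/\lam$ proves the claim.
\end{proof}

The main theorem now follows from Markov's inequality.

\begin{theorem}\label{thm:main}
Assume $\lam\mu\ge3$, \eqref{eq:weights}, and \eqref{eq:q}, with $\tau$ as in Proposition~\ref{prop:PSS}. Let $\eps>0$ and $p\in(0,1)$. If
\begin{equation}\label{eq:input}
K\ge\log_2\frac{4D^2}{\lam\eps},\quad
I\ge\max\Big\{4(1+\lam L)\log\frac{10^6\kappa C}{\eps},\,\frac{10^6\kappa\lam\sigma^2}{\eps}\Big\},\quad
n\ge3\log_2\frac1p,
\end{equation}
then Algorithm~\ref{alg:SPPM} satisfies
\[
\Prob\big(\phi(\bar w_K)-\phi_*\le\eps\big)\ge1-p.
\]
For any fixed value of $\lam\mu$, the least positive integers satisfying \eqref{eq:input} have the orders \eqref{eq:orders}.
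\end{theorem}

\begin{proof}
The condition on $I$ gives $\kappa\tau\le72\eps/10^6$. Both terms in the bound of Proposition~\ref{prop:outer} are then at most $\eps/4$, and so
\[
\Prob\big(\phi(\bar w_K)-\phi_*>\eps\big)\le\eps^{-m}\|\phi(\bar w_K)-\phi_*\|_m^m\le2^{-m}\le p.
\]
For the last statement, write $\lam L=(\lam\mu)\kappa$ and $\lam=(\lam\mu)/\mu$.
\end{proof}

Counting oracle calls gives the sample complexity.

\begin{theorem}\label{thm:sample}
Fix the value of $\lam\mu\ge3$. Use the weights \eqref{eq:weights}, the least positive integers $K,I,n$ satisfying \eqref{eq:input}, and $q=\lceil I/\kappa^2\rceil$. Then $\phi(\bar w_K)-\phi_*\le\eps$ with probability at least $1-p$. The method makes $\cO(\log\frac1p\log\frac1\eps)$ calls to PSS and $\cO(\log\frac1\eps)$ calls to PB, and the number of stochastic gradients is
\[
\cO\Big(\max\Big\{\kappa\log\frac\kappa\eps,\frac{\kappa\sigma^2}{\mu\eps}\Big\}\log\frac1p\log\frac1\eps\Big).
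\]
\end{theorem}

\begin{proof}
Since $\tau\ge64\lam\sigma^2/I$ and $\lam\mu\ge3$, the right side of \eqref{eq:q} is at most $I/(8\kappa^2)$, so Theorem~\ref{thm:main} applies. There are $Kn$ calls to PSS and $K$ calls to PB. Together they use $Kn(I+1+q)\le3KnI$ samples.
\end{proof}

\begin{remark}[Constant weights]\label{rem:constant}
Propositions~\ref{prop:PB} and~\ref{prop:outer} use nothing about the accuracy of PSS except \eqref{eq:mean}. They therefore also cover the unmodified method.

Under \eqref{eq:old} we have $\alpha_i-\lam L\beta_i\ge\beta_iI/2$, so \eqref{eq:step} gives $t_{i+1}\le\alpha t_i+(1-\alpha)\lam\eta_i^2/I$. Hence \eqref{eq:mean} holds with $\tau=8(\alpha^IC+\lam\sigma^2/I)$, the value used in \cite{liang}. Under exactly the printed hypotheses, then,
\[
\Prob\big(\phi(\bar w_K)-\phi_*\le2^{1-K}D^2/\lam+1696\kappa\tau\big)\ge1-2^{-n/3}.
\]
The proof in \cite{liang} reaches a bound of this form, but this $\tau$ does not tend to zero as $I$ grows.

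Alternatively, take $b_i\equiv B:=\max\{b,10^6\kappa\lam\sigma^2/\eps\}$ and $I\ge B\log(10^6\kappa C/\eps)$. Then \eqref{eq:solved} gives \eqref{eq:mean} with $\tau=40\eps/(10^6\kappa)$. The probability bound of Theorem~\ref{thm:main} follows with a constant weight, at the cost of a factor $\log(\kappa/\eps)$ in the variance term of $I$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Once its averaging weight is corrected, SPPM has the complexity claimed in \cite{liang}. The proof has three steps: a mean bound for PSS, a moment bound for PB, and a contraction for the outer loop. Because moments add across iterations, the number of repetitions $n$ does not depend on $K$.

The argument applies to any subproblem solver that satisfies \eqref{eq:mean}, so a faster solver could be substituted directly. The factor $\kappa$ in the variance term comes only from \eqref{eq:pathwise}. It would be interesting to find an equally simple booster that avoids this factor at a constant prox stepsize.

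\appendix

\section{Limits of a Constant Weight}\label{sec:counter}

This appendix shows why \eqref{eq:old} must be replaced. In both examples $s(x,\xi)=\nabla f(x)+\xi$, and (A3) and (A4) hold with $L=2$ and $\mu=1$. With a constant weight $\alpha=1-\beta$, the second output of PSS is
\begin{equation}\label{eq:y}
y_{I+1}=\alpha^Ix_1+\beta\sum_{l=2}^{I+1}\alpha^{I+1-l}x_l.
\end{equation}
The first example refutes \cite[Theorem~6.2]{liang} as printed.

\begin{proposition}\label{prop:false}
There is an instance in $\R^2$ satisfying (A1)--(A5) on which, for all $\lam\mu\ge3$, all $K,I,n,q$, and every weight satisfying \eqref{eq:old}, every iterate has $\phi(\bar w_k)-\phi_*\ge e^{-2}$.
\end{proposition}

\begin{proof}
Let $h$ be the indicator of $[0,1]^2$, let $f(x)=\|x\|^2/2+\inner{(1,1)}{x}$, and let $\xi=\pm(3,-3)$ with equal probability. Then $\phi_*=0$. In any call to PSS, one coordinate of $s_0=x_0+(1,1)+\xi_0$ is at most $-1$. Since $x_1$ is the projection of $x_0-\lam s_0$ onto the square, that coordinate of $x_1$ equals $1$. All iterates are nonnegative, so \eqref{eq:y} and \eqref{eq:old} give $\phi(y_{I+1})\ge\alpha^I\ge(1+2/I)^{-I}\ge e^{-2}$. Each $\bar w_k$ is such an output.
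\end{proof}

The second example shows that no constant weight achieves \eqref{eq:orders} with constants independent of the dimension.

\begin{proposition}\label{prop:log}
For each $\lam\ge3$ there is $c>0$ with the following property. For every constant weight $\alpha\in(0,1)$ and all $K,I,n,q$, there is an instance with $\mu=\sigma=1$ and $L=D=2$ on which
\[
\Prob\Big(\min_{1\le k\le K}\phi(\bar w_k)-\phi_*\ge\frac{c\log(I+1)}I\Big)\ge\frac12.
\]
\end{proposition}

\begin{proof}
Let $N=Kn(I+1)$ and $d=N^2$. Let $f(x)=\|x\|^2/2$, let $h$ be the indicator of the unit ball, and let $\bar z_0=0$. Take $\xi$ uniform on the $2d$ signed coordinate vectors. With probability at least $1-\binom N2/d\ge1/2$, the $N$ samples drawn by all calls to PSS are orthonormal. We work on this event and bound $\phi(y_{I+1})-\phi_*=\|y_{I+1}\|^2/2$ in an arbitrary call. Its center $x_0$ lies in the span of earlier PSS samples, so it is orthogonal to $\xi_0,\dots,\xi_I$.

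Put $u_l:=x_0-\lam S_l$. Since $\|S_l\|\le2$, we have $x_l=\theta_lu_l$ with $1/(1+2\lam)\le\theta_l\le1$, and thus $\lam\theta_l\ge1/3$. For $l\ge1$,
\[
u_{l+1}=(1-\beta-\lam\beta\theta_l)u_l+\beta x_0-\lam\beta\xi_l.
\]
By \eqref{eq:y}, $\inner{-\xi_I}{y_{I+1}}\ge\beta^2/3$. This settles the case $\beta\ge1/(2+2\lam)$.

Otherwise $\gamma:=1-(1+\lam)\beta$ lies in $[1/2,\alpha]$. The component of $u_l$ along $-\xi_0$ equals $\lam$ for $l=1$ and stays nonnegative. For $i\ge1$, its component along $-\xi_i$ is zero for $l\le i$ and at least $\lam\beta\gamma^{l-i-1}$ for $l>i$. Inserting these bounds in \eqref{eq:y}, writing $t=I+1-i$, and using Bessel's inequality, we get
\[
9\|y_{I+1}\|^2\ge\alpha^{2I}+\beta^4\sum_{t=1}^It^2\gamma^{2t-2}.
\]
For $I<e^8$, the first term is at least a positive constant, so assume $I\ge e^8$. If $\beta\le(\log I)/(8I)$, the first term is at least $e^{-4\beta I}\ge I^{-1/2}$. If not, then $I\ge1/\beta$, and $\gamma^{2t}\ge e^{-4(1+\lam)}$ for $t\le1/\beta$. The second term is then at least $c'\beta\ge c'(\log I)/(8I)$ for some $c'>0$ depending only on $\lam$.
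\end{proof}

\end{document}
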